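# Simulation and Bisimulation Checking for Gap-Order Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the behavioral comparison of two Gap-order Constraint Systems (GCS) with given initial states, a problem left open by Mayr and Totzke. GCS are infinitely branching processes over integer variables, whose steps obey conjunctions of clauses $x-y\ge k$ with $k\in\mathbb N$. We show that strong and weak simulation preorder are decidable and ExpTime-complete. In contrast, strong and weak bisimilarity are undecidable with a finite control and one variable, and $\Sigma^1_1$-complete with two variables. Inclusion of finite traces is ExpSpace-complete. The simulation algorithm comes from a more general theorem: parity games in which both players choose integers under gap constraints can be solved in exponential time, provided that each player's constraints mention only that player's own variables.

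## 1 Introduction

Programs over unbounded integers can simulate counter machines [18], so their automatic verification relies on abstraction. Gap-order constraint systems [2, 20] are an abstraction that retains the order between variables and lower bounds on their distances. A step can demand that a variable grows by at least 5, but not that it grows by exactly 5.

A basic question about such models is whether one of them refines another, or whether the two behave alike. The standard formalizations are simulation, bisimulation and trace inclusion. For infinite-state systems, simulation tends to be harder than bisimulation [12]. It is undecidable for pushdown and for basic parallel processes, where strong bisimilarity is decidable. The survey [11] lists one-counter nets as the only known infinite-state class with decidable simulation.

**Previous work.** Čerāns [4] studied systems with constraints $x\ge y$ and $x>y$, and exploited the fact that spreading values further apart preserves steps. Bozzelli and Pinchinat [2] showed that termination and existential CTL\* model checking are PSpace-complete for GCS. Mayr and Totzke [16] proved that model checking is undecidable for EG and decidable for EF. They deduced that strong and weak bisimilarity between a GCS and a *finite* system are decidable. They left open bisimulation, simulation and trace inclusion between two GCS.

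In a simulation game between two GCS, both players choose integers. Exibard, Filiot and Khalimov [7] showed that games on shared registers over $(\mathbb N,\le)$ are undecidable when both players supply data, and solvable in exponential time when only one does. Demri and Quaas [6] obtained a related exponential bound for tree automata with constraints over $\mathbb Z$. Colcombet and Göller [5] proved decidability for games on finite arenas in which both players guess bounds on regular cost functions.

**Our contribution.** We settle the three problems from [16]. The input is a pair of GCS with explicit finite control, each with a given initial state. Numbers are written in binary.

| Relation (strong or weak) | Result |
|---|---|
| Simulation preorder | ExpTime-complete, already with one variable per system |
| Bisimilarity | undecidable with one variable, $\Sigma^1_1$-complete with two or more |
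| Inclusion of finite traces | ExpSpace-complete |

With a fixed number of variables and numbers in unary, simulation is decidable in polynomial time. Thus one-variable GCS with unary numbers have polynomial-time strong simulation and undecidable strong bisimilarity. We know of no previously studied process class where strong simulation is decidable and strong bisimilarity is not. For the weak relations, this happens on one-counter nets [8, 15].

The main result (Theorems 12 and 15) solves parity games in which each player operates a separate GCS. The proof has two steps.

1. Every GCS process is simulation equivalent to a process whose counters can only be guessed, copied and decremented. The exponential spacing of values used here is adapted from [7].
2. Games on such processes reduce to finite $\omega$-regular games, because a later guess can be made much larger than all earlier ones.

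The games in the second step are close to those of [5], where the idea of successively guessed bounds is developed, and their mere decidability can presumably be derived from that work. We give a direct proof, based on the threads of size-change termination [13], which yields the optimal complexity.

The method of [16] computes a formula for the whole set of states in question. We show that this cannot work for simulation: the preorder is in general not Presburger definable (Proposition 18).

## 2 Gap-Order Constraint Systems

A *labeled transition system* (LTS) has a set of states, a finite set $\mathit{Act}$ of actions, and steps $s\xrightarrow{a}s'$ with $a\in\mathit{Act}$. A *process* is a state of an LTS.

Let $\mathit{Var}$ be a finite set of variables, $\mathit{Var}'$ its primed copy, and $\mathit{Const}\subseteq\mathbb Z$ a finite set of constants. A *valuation* maps variables to integers, and maps each integer to itself. For valuations $\nu,\nu'$ of $\mathit{Var}$, the valuation $\nu\oplus\nu'$ sends $x$ to $\nu(x)$ and $x'$ to $\nu'(x)$.

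**Definition 1.** A *gap constraint* is a finite conjunction of clauses
$$x-y\ge k\qquad (x,y\in \mathit{Var}\cup\mathit{Var}'\cup\mathit{Const},\ k\in\mathbb N).$$
A *GCS* consists of a finite set of control states and finitely many rules $p\xrightarrow{a,\,\mathcal C}q$, where $a\in\mathit{Act}$ and $\mathcal C$ is a gap constraint. Its processes are the pairs $p(\nu)$ of a control state and a valuation of $\mathit{Var}$. The rule above induces the step $p(\nu)\xrightarrow{a}q(\nu')$ whenever $\nu\oplus\nu'\models\mathcal C$.

These constraints are called positive and transitional in [16]. The systems there have a single control state. A finite control can be encoded in them by one additional variable of bounded range.

The *magnitude* of $p(\nu)$ is the least $K\ge1$ such that all gaps $k$ and constants of the system, and all values that $\nu$ gives to variables, lie in $[-K,K]$. We freely use abbreviations such as $x'=x$ and $x>x'\ge 0$.

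**Example 2.** Consider the following rules over one variable.
$$e_0\xrightarrow{a,\ x'\ge0}e_1\xrightarrow{a,\ x'=x}r,\qquad l_0\xrightarrow{a,\ x'=x}l_1\xrightarrow{a,\ x'\ge0}r,\qquad r\xrightarrow{b,\ x>x'\ge0}r .$$
Both $e_0(0)$ and $l_0(0)$ perform $aa$ and then finitely many $b$'s. The first chooses a bound on the number of $b$'s early, and the second chooses it late.

## 3 Behavioral Relations and Games for GCS

For the silent action $\tau$, let $\overset{\tau}{\Rightarrow}$ be $(\xrightarrow{\tau})^*$. For $a\neq\tau$, let $\overset{a}{\Rightarrow}$ be $\overset{\tau}{\Rightarrow}\cdot\xrightarrow{a}\cdot\overset{\tau}{\Rightarrow}$.

**Definition 3.** A relation $R$ on processes is a *simulation* if, whenever $sRt$ and $s\xrightarrow{a}s'$, there is a step $t\xrightarrow{a}t'$ with $s'Rt'$. It is a *bisimulation* if both $R$ and $R^{-1}$ are simulations. We write $\preceq$ for the largest simulation and $\sim$ for the largest bisimulation. Processes $s,t$ are *simulation equivalent* if $s\preceq t\preceq s$.

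The *weak* relations allow the answer $t\overset{a}{\Rightarrow}t'$. A *trace* of $s$ is the label sequence of a finite path from $s$. Erasing all $\tau$'s gives a *weak trace*.

In Example 2 the two processes have the same traces, and $e_0(0)\preceq l_0(0)$. The converse fails, because the late bound can exceed the early one.

**Definition 4 (Gap-Order Games).** An *arena* $A$ is a finite directed graph with an initial node and with edges labeled by actions. Each node has an owner, Player 0 or Player 1, and a priority, which is a natural number written in unary.

Given processes $s_0,s_1$, the game $(A,s_0,s_1)$ is played with perfect information. A position consists of a node and one process for each player. The owner $i$ of the current node $v$ chooses an edge $v\xrightarrow{a}v'$ and a step $s_i\xrightarrow{a}s_i'$. The other process does not change. A player who cannot move loses. Player 0 wins an infinite play iff the highest priority seen infinitely often is even.

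If $s_0$ and $s_1$ are GCS processes, this is a *gap-order game*.

A player *wins* a game if that player has a winning strategy. Strategies may depend on the values of the opponent's variables, although constraints cannot refer to them.

**Lemma 5.** *If Player $i$ wins $(A,s_0,s_1)$, $s_i\preceq t_i$ and $t_{1-i}\preceq s_{1-i}$, then Player $i$ wins $(A,t_0,t_1)$.*

*Proof.* Player $i$ maintains a play of the first game that follows the winning strategy, takes the same arena edges as the actual play, and preserves both inequalities. The first inequality lets the strategy's steps be matched in the actual play. The second lets the opponent's actual steps be matched in the maintained play. So Player $i$ is never stuck, and both plays see the same priorities. ∎

**Lemma 6.** *Strong and weak simulation between GCS processes reduce in polynomial time to gap-order games with priorities in $\{1,2\}$, without changing variables or magnitudes.*

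*Proof.* To check whether $t$ simulates $s$, give $s$ to Player 1 and $t$ to Player 0. The initial node $S$ belongs to Player 1 and has priority 2. For each action $a$ there is a node $D_a$ of Player 0 with priority 1, and an edge $S\xrightarrow{a}D_a$. Adding the edges $D_a\xrightarrow{a}S$ gives the usual simulation game.

For weak simulation, add to each control state of $t$'s system a loop with a fresh action $\checkmark$ that preserves all variables. Instead of $D_a\xrightarrow{a}S$, use the edges
$$D_a\xrightarrow{\tau}D_a\ \ (\text{all }a),\qquad D_a\xrightarrow{a}D_\tau\ \ (a\ne\tau),\qquad D_\tau\xrightarrow{\checkmark}S .$$
Player 0 loses unless the play returns from $D_a$ to $S$. The ways to return correspond exactly to the weak $a$-steps. ∎

## 4 Undecidability of Bisimulation Checking

**Theorem 7.** *Strong and weak bisimilarity are $\Pi^0_1$-hard for GCS with one variable, and $\Sigma^1_1$-complete for GCS with two or more variables. The lower bounds use only the constant $0$ and the comparisons $\ge$ and $>$.*

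The proof combines Defender's forcing [9] with test processes that compare multiples of counter values, an idea used for one-counter nets in [15].

*Proof.* Being a (weak) bisimulation is an arithmetical property of a relation, so both problems are in $\Sigma^1_1$. Our construction does not use $\tau$, so it suffices to prove the lower bounds for $\sim$.

*Affine programs.* An affine program of dimension $n$ has finitely many locations and instructions $e=(p,i,\rho,q)$. Here $p,q$ are locations, $1\le i\le n$, and $\rho(z,z')$ is either *true* or an equation
$$\alpha z+r=\beta z'+r'\qquad(\alpha,\beta\in\{1,2,3\},\ r,r'\in\{0,1,2\}).$$
For $u\in\mathbb N^n$, the instruction leads from $(p,u)$ to $(q,u[i:=m])$ for every $m\in\mathbb N$ with $\rho(u_i,m)$.

Dimension 1 suffices to simulate a two-counter machine, by storing $2^{c_1}3^{c_2}$. For $\alpha\in\{2,3\}$, the corresponding counter is incremented by $\alpha z=z'$ and decremented by $z=\alpha z'$. A zero test is $z=\alpha z'+r$ followed by $\alpha z+r=z'$, with one intermediate location for each $0<r<\alpha$. Hence the existence of an infinite run from a given configuration is $\Pi^0_1$-hard in dimension 1 [18].

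It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a run that visits a given location infinitely often [1]. Add a second component to the program. It is set arbitrarily at the start and at each visit to that location, and is decremented by $z=z'+1$ after every other simulated step. An infinite run now exists iff the machine has a recurring run. So the problem is $\Sigma^1_1$-hard in dimension 2.

Given a program of dimension $n$, we build a GCS with variables $x_1,\dots,x_n$. It has control states $p$ and $\bar p$ for each location $p$, such that for all $u\in\mathbb N^n$,
$$p(u)\sim\bar p(u)\iff\text{the program has an infinite run from }(p,u).\tag{1}$$
Rules written without a constraint preserve all variables. The constraint $\mathit{new}_i$ requires $x_i'\ge0$ and preserves the other variables. We only consider valuations in $\mathbb N^n$, which are closed under all rules.

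*Timers.* For $1\le i\le n$, $\alpha\in\{1,2,3\}$ and $r\in\{0,1,2\}$, there is a control state $T_{i,\alpha,r}$ with rules
$$T_{i,\alpha,r}\xrightarrow{a}T_{i,\alpha,j}\ \ (0\le j<r),\qquad T_{i,\alpha,r}\xrightarrow{a,\ \mathit{new}_i\wedge x_i>x_i'}T_{i,\alpha,j}\ \ (0\le j<\alpha).$$
The *value* of $T_{i,\alpha,r}(u)$ is $\alpha u_i+r$. The values of its successors are exactly the smaller natural numbers. So the value is the length of the longest path, and equality of values is a bisimulation. Two timers are therefore bisimilar iff they have the same value.

*Main rules.* We add the following rules for each location $p$, each instruction $e=(p,i,\rho,q)$, and each other instruction $f$ leaving $p$. Instructions also serve as actions.
$$\begin{array}{llll}
\text{(i)}& p\xrightarrow{b_j}T_{j,1,0}, & \bar p\xrightarrow{b_j}T_{j,1,0} & (1\le j\le n),\\
\text{(ii)}& p\xrightarrow{a}C_p, & p\xrightarrow{a}C_e, & \bar p\xrightarrow{a}C_e,\\
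\text{(iii)}& C_p\xrightarrow{e}L_e, & C_e\xrightarrow{e}R_e, & C_e\xrightarrow{f}L_f,\\
\text{(iv)}& L_e\xrightarrow{a}L_e', & L_e\xrightarrow{a,\,\mathit{new}_i}R_e', & R_e\xrightarrow{a,\,\mathit{new}_i}R_e',\\
\text{(v)}& R_e'\xrightarrow{a}\bar q, & R_e'\xrightarrow{a,\,\mathit{new}_i}q, & L_e'\xrightarrow{a,\,\mathit{new}_i}q,\\
\text{(vi)}& L_e'\xrightarrow{b}T_{i,\alpha,r}, & R_e'\xrightarrow{b}T_{i,\beta,r'} & \text{if $\rho$ is $\alpha z+r=\beta z'+r'$.}
\end{array}$$

We use one observation three times. Suppose that the $a$-successors of $s$ are those of $t$ together with one process $s'$. Then the $a$-steps of $s$ and $t$ match each other up to $\sim$ iff $s'$ is bisimilar to some $a$-successor of $t$. This gives the following equivalences.

- By (i)–(iii), $p(u)\sim\bar p(w)$ iff $u=w$ and $L_e(u)\sim R_e(u)$ for some $e$ leaving $p$.
- By (iv), $L_e(u)\sim R_e(u)$ iff $L'_e(u)\sim R'_e(w)$ for some $w=u[i:=m]$.
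- By (v) and (vi), for such $w$, we have $L'_e(u)\sim R'_e(w)$ iff $\rho(u_i,m)$ holds and $q(u[i:=m'])\sim\bar q(w)$ for some $m'$. By the first item, necessarily $m'=m$.

Thus, if $p(u)\sim\bar p(u)$, then $(p,u)$ has a successor $(q,w)$ with $q(w)\sim\bar q(w)$. Iterating gives an infinite run.

Conversely, take an infinite run. For each of its steps, from $(p,u)$ to $(q,w)$ by instruction $e$, add to $\sim$ the four pairs
$$(p(u),\bar p(u)),\quad (C_p(u),C_e(u)),\quad (L_e(u),R_e(u)),\quad (L_e'(u),R_e'(w)).$$
In each pair, all steps but one can be answered so as to reach identical processes or timers of equal value. The remaining step can be answered so as to reach the next pair in the list. For the last pair, the next pair is $(q(w),\bar q(w))$, which is added for the following step of the run. The enlarged relation is a bisimulation, and (1) follows. ∎

## 5 Decidability of Simulation Checking

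The reduction above forces two independently chosen numbers to be equal. In a gap-order game, by contrast, a player never suffers from choosing wider gaps outside the range of the constants. We use this to replace a GCS by a simpler system that only tracks how often an interval can still be narrowed.

**Definition 8 (Budget Systems).** A *budget system* has a finite control, a finite set of counters over $\mathbb N$, and finitely many rules $p\xrightarrow{a,\,U}q$. The *update* $U$ assigns to each counter $c$ one of the expressions $\hat c$, $\hat c-1$ or $*$, where $\hat c$ is a counter. The rule induces the steps $p(\gamma)\xrightarrow{a}q(\gamma')$ for all $\mathbb N$-valued $\gamma,\gamma'$ such that
$$\gamma'(c)=\gamma(\hat c)\ \text{ if }U(c)=\hat c,\qquad \gamma'(c)=\gamma(\hat c)-1\ \text{ if }U(c)=\hat c-1 .$$
If $U(c)=*$, then $\gamma'(c)$ is arbitrary and we say that $c$ is *guessed*. A *budget process* is a state $p(\mathbf 0)$ such that every rule leaving $p$ guesses all counters.

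In particular, a rule is disabled if it decrements a counter of value $0$.

**Lemma 9.** *For every GCS process $s$ with $n$ variables, one can construct a simulation equivalent budget process with $(n+2)^2$ counters.*

*Proof.* Let $s=p_0(\nu_0)$ have magnitude $K$.

*Shapes.* Let $\mu$ be a valuation of a finite set $Y$ of variables, and put $Y^\pm=Y\cup\{-K,K\}$. The *shape* of $\mu$ records the order, with ties, that $\mu$ induces on $Y^\pm$. It also records the exact value of each variable that lies in $[-K,K]$. There are finitely many shapes.

A *span* of $\mu$ is a pair $c=(x,y)$ of elements of $Y^\pm$ such that
$$K\le\mu(x)<\mu(y)\qquad\text{or}\qquad\mu(x)<\mu(y)\le-K .$$
Its *interval* is $[\mu(x),\mu(y)]$, and its *length* is $|c|_\mu=\mu(y)-\mu(x)$. The set of spans depends only on the shape. Call $\mu$ *sparse* if all its spans have length at least $K$. Every shape has a sparse valuation. We need the following fact about the constraints $\mathcal C$ of the system.

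> (S) If $\mu\models\mathcal C$, and $\tilde\mu$ is sparse and has the same shape as $\mu$, then $\tilde\mu\models\mathcal C$.

To see this, take a clause $x-y\ge k$ of $\mathcal C$. Since $k\ge0$, we have $\mu(x)\ge\mu(y)$. If these values are equal, or both lie in $[-K,K]$, then their difference is the same under $\tilde\mu$. Otherwise $[\tilde\mu(y),\tilde\mu(x)]$ contains the interval of a span, so its length is at least $K\ge k$.

*Construction.* The control states of the budget system are the pairs $(p,\theta)$, where $\theta$ is a shape over $\mathit{Var}$. The counters are the pairs in $\mathit{Var}^\pm\times\mathit{Var}^\pm$. For each rule $p\xrightarrow{a,\,\mathcal C}q$ and each shape $\eta$ of a solution $\nu\oplus\nu'$ of $\mathcal C$, there is a rule
$$(p,\mathrm{shape}(\nu))\xrightarrow{a,\,U}(q,\mathrm{shape}(\nu')).$$

To define $U(c)$, suppose first that $c$ is a span of $\nu'$ whose interval $I$ lies within the interval of some span of $\nu$. There is then a least such interval $J$, obtained by extending $I$ to the nearest values of $\nu$ on $\mathit{Var}^\pm$. Let $\hat c$ be the first span of $\nu$ with interval $J$, in some fixed ordering of the counters. Put
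$$U(c)=\hat c\ \text{ if }I=J,\qquad U(c)=\hat c-1\ \text{ if }I\ne J .$$
In all other cases put $U(c)=*$.

This rule depends only on the original rule and on $\eta$. By (S), we can test whether $\eta$ contains a solution of $\mathcal C$ by evaluating $\mathcal C$ on one sparse valuation of that shape. So the construction is effective.

Since $\nu_0$ has no spans, $t=(p_0,\mathrm{shape}(\nu_0))(\mathbf 0)$ is a budget process. For the same reason, $s$ and $t$ satisfy both invariants (2) and (3) below.

*Proof of $s\preceq t$.* Relate $p(\nu)$ to $(p,\mathrm{shape}(\nu))(\gamma)$ whenever
$$|c|_\nu\le\gamma(c)\quad\text{for all spans $c$ of }\nu.\tag{2}$$
Answer a step to $q(\nu')$ by the rule for the shape of $\nu\oplus\nu'$. Give each guessed counter that is a span of $\nu'$ its actual length, and give the other guessed counters the value $0$. Guesses and copies clearly preserve (2). If $U(c)=\hat c-1$, then $I$ is a proper subinterval of $J$ with integer endpoints. Hence
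$$1\le|c|_{\nu'}\le|\hat c|_\nu-1\le\gamma(\hat c)-1 .$$
So the rule is enabled and (2) is preserved.

*Proof of $t\preceq s$.* Let $B=2(n+1)K$. Relate $(p,\mathrm{shape}(\nu))(\gamma)$ to $p(\nu)$ whenever
$$|c|_\nu\ge B^{\gamma(c)+1}\quad\text{for all spans $c$ of }\nu.\tag{3}$$
Consider a step of the budget system to counter values $\gamma'$, by the rule built from $\mathcal C$ and $\eta$. Let $N=\max_c\gamma'(c)$. We choose $\nu'$ so that $\nu\oplus\nu'$ has shape $\eta$.

Call the values of $\nu$ on $\mathit{Var}^\pm$ the *old points*. A *cell* is the interval of a span of $\nu$ whose endpoints are adjacent old points. The shape $\eta$ determines each value of $\nu'$ that lies in $[-K,K]$ or equals an old point. It requires at most $n$ further distinct values, the *new points*. It prescribes their order, and places each of them inside a cell, above all old points, or below all old points.

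Inside a cell $[P,P+g]$, put the new points at $P+j\lfloor g/(n+1)\rfloor$ for $j=1,2,\dots$. By (3) we have $g\ge B$. So the cell is cut into pieces, each of length at least
$$\Big\lfloor\frac g{n+1}\Big\rfloor\ \ge\ \frac{g}{2(n+1)}\ \ge\ \max\Big(K,\frac gB\Big).\tag{4}$$
Above the largest old point and below the smallest, put the new points at successive distances $B^{N+1}$. Then $\nu\oplus\nu'$ has shape $\eta$ and is sparse. By (S) it satisfies $\mathcal C$.

It remains to check (3) for each span $c$ of $\nu'$. Let $I$ be its interval.

- If $U(c)=*$, then $I$ extends beyond the old points. Its length is therefore at least $B^{N+1}$.
- If $U(c)=\hat c$, then both the length and the counter value are inherited from $\hat c$.
- If $U(c)=\hat c-1$, then the interval $J$ of $\hat c$ is a union of consecutive cells. By minimality of $J$, the interval $I$ meets the interior of each of them. The endpoints of $I$ are old or new points, so $I$ contains a whole piece of each of these cells. Summing (4) over them gives
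$$|c|_{\nu'}\ge|\hat c|_\nu/B\ge B^{\gamma(\hat c)}=B^{\gamma'(c)+1}.$$

So (3) defines a simulation. ∎

Now fix a game $(A,t_0,t_1)$ on two budget processes. Assume that their counter sets are disjoint and nonempty, with $\kappa$ counters in total. We call this the *concrete game*.

Forgetting the counter values leaves a finite graph $\Gamma$. Its nodes are the triples $(v,p_0,p_1)$ of an arena node and two control states, with the owner and priority of $v$. It has one edge for each arena edge leaving $v$ and each equally labeled rule leaving the owner's control state. That edge carries the update of the rule, extended by $U(c)=c$ on the opponent's counters.

Consider a path $e_1e_2\cdots$ from the initial node of $\Gamma$, with updates $U_1,U_2,\dots$. *Time $j$* is the moment after $j$ edges. A *thread born at time $t$* is a finite or infinite sequence of counters $c_tc_{t+1}\cdots$ such that
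$$U_t(c_t)=*\qquad\text{and}\qquad U_{j+1}(c_{j+1})\in\{c_j,\ c_j-1\}\ \text{ for }j\ge t .$$
All its counters belong to the player who chose $e_t$, whom we call its *owner*. A thread is *descending* if the decrement case occurs infinitely often.

A player's first move guesses all of that player's counters. From then on, following the updates backwards shows that each of these counters, at each time $j$, ends exactly one thread. The *origin* $o_j(c)$ is the birth time of that thread. Before the player's first move we put $o_j(c)=0$.

The *abstract game* is played on $\Gamma$, without counter values. A player who has no edge to choose loses. An infinite play is decided as follows.

1. If it has descending threads, the owner of the earliest-born ones loses.
2. Otherwise the parity condition of $A$ applies.

**Lemma 10.** *One of the players has a finite-memory winning strategy in the abstract game, and the winner is computable.*

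*Proof.* The *rank* of a counter $c$ at time $j$ is the number of distinct origins at time $j$ that are smaller than $o_j(c)$. It is less than $\kappa$. The ranks at time $j+1$ are determined by the ranks at time $j$ and by $U_{j+1}$. So we may store them in the nodes of $\Gamma$.

After time $t$, no new origin smaller than $t$ can appear. Hence the rank never increases along a thread, and every infinite thread has a *limit rank*. Two infinite threads coexist from some time on, and from then on their ranks are ordered exactly as their birth times. So the earliest-born descending threads are the descending threads of least limit rank.

For $i\in\{0,1\}$ and $r<\kappa$, let $L_{i,r}$ be the set of plays in which Player $i$ owns a descending thread of limit rank $r$. A nondeterministic Büchi automaton with $O(\kappa)$ states recognizes $L_{i,r}$ on the rank-annotated plays. It waits, picks a counter of Player $i$, and follows a thread from there. It checks that the rank stays $r$, and visits an accepting state at each decrement.

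The winning condition is a Boolean combination of these $2\kappa$ languages and the parity condition. It is thus effectively $\omega$-regular. By the Büchi–Landweber theorem [3], such games on finite graphs are effectively determined with finite-memory strategies. ∎

An absence of descending threads does not by itself bound the number of decrements on finite threads. Moreover, a player in the concrete game must guess a bound before seeing the rest of the play. The next lemma deals with both difficulties.

**Lemma 11.** *The winner of the abstract game wins the concrete game.*

*Proof.* Let $\sigma$ be a finite-memory winning strategy of Player $i$ in the abstract game. Let $m$ be the number of pairs of a node of $\Gamma$ and a memory state. In the concrete game, Player $i$ chooses the edges prescribed by $\sigma$ and gives every guessed counter the value
$$F(M)=m\,\kappa\,(M+2)^\kappa,$$
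where $M$ is the largest value of an opponent's counter at that moment.

We claim that the prescribed edge is always enabled. Suppose that, after a legal play $e_1\cdots e_T$, it decrements a counter of value $0$. This is not the first move of Player $i$, so that counter ends a thread $c_t\cdots c_T$ of Player $i$. Let $M$ be the largest value of an opponent's counter at time $t$. Along the thread, the value falls from $F(M)$ to $0$, by at most one per step. So there are $F(M)+1$ times in $[t,T]$ at which the thread has pairwise different values.

Call a counter *old* at time $j\ge t$ if it belongs to the opponent and its origin is less than $t$. Let $\delta_j$ be the partial function that gives the values of the counters that are old at time $j$. At time $t$, all the opponent's counters are old. Later, a counter is old exactly if it is obtained by copying or decrementing an old counter. Therefore:

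- $\delta_{j+1}$ is determined by $\delta_j$ and $e_{j+1}$;
- all values of $\delta_j$ lie in $\{0,\dots,M\}$.

There are thus at most $m\kappa(M+2)^\kappa=F(M)$ possibilities for the tuple
$$(\text{node at time }j,\ \text{memory state at time }j,\ c_j,\ \delta_j).$$
Two of our chosen times, $j<j'$, have the same tuple. Since their nodes and memory states agree,
$$\pi=e_1\cdots e_j\,(e_{j+1}\cdots e_{j'})^\omega$$
is a play of the abstract game that follows $\sigma$.

We have $c_j=c_{j'}$, and the thread is decremented between these times. So $\pi$ has a descending thread of Player $i$ born at time $t$.

Since $\delta_j=\delta_{j'}$, the partial functions $\delta$ continue periodically along $\pi$, obey its updates, and keep their values in $\{0,\dots,M\}$. An opponent's thread in $\pi$ that is born before $t$ passes only through old counters from time $t$ on. It has at most $M$ further decrements, so it is not descending. The opponent may own descending threads born after $t$, but these do not affect the outcome.

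Hence the earliest-born descending threads of $\pi$ belong to Player $i$, who loses $\pi$. This contradicts the choice of $\sigma$ and proves the claim.

Player $i$ is therefore never stuck, and wins every maximal finite play. An infinite concrete play has no descending thread, because counter values are natural numbers. As it follows $\sigma$, its parity condition favors Player $i$. ∎

**Theorem 12.** *Gap-order games are determined and their winner is computable. In particular, strong and weak simulation between two given GCS processes are decidable.*

*Proof.* Use Lemma 9 to replace both GCS processes by simulation equivalent budget processes. By Lemmas 10 and 11, we can compute a player who wins the resulting game. By Lemma 5, the same player wins the original game. Lemma 6 gives the second statement. ∎

**Remark 13.** The variables of the two players must be kept separate. Suppose that Player 1 could use a constraint $y<z'<x$ in which $x$ and $y$ belong to Player 0. Then Player 1 could punish any increment from $y$ to $x$ by more than one, and so force Player 0 to simulate a counter machine faithfully. This is the undecidability argument of [16] for EG, and of [7] for shared registers.

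### 5.1 An ExpTime lower complexity bound

A *countdown game* is a finite graph with edges $(q,k,q')$, where $k\ge1$ is written in binary. In a configuration $(q,z)$, Eve picks a number $k\le z$ that labels an edge leaving $q$. Adam then picks such an edge $(q,k,q')$, and play continues from $(q',z-k)$. Eve wins if $z$ reaches $0$, and loses if she cannot move while $z>0$. Deciding the winner from a given configuration, with $z\ge1$ in binary, is ExpTime-complete [10].

**Proposition 14.** *Strong and weak simulation are ExpTime-hard for GCS with one variable and numbers in binary.*

*Proof.* The actions are the edge labels of a countdown game. The first system has a single control state $p$ and, for each action $k$, the rule
$$p\xrightarrow{k,\ \ x-x'\ge k\ \wedge\ x'\ge0}p .$$
The second system has, for each edge $(q,k,q')$, the rule
$$q\xrightarrow{k,\ \ y-y'\ge k\ \wedge\ y'\ge1}q' .$$
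If no edge leaving $q$ has label $k$, then $q$ has a $k$-rule with constraint *true* to a state $\top$. This state loops on all actions with constraint *true*. We show, for $z\ge1$, that $p(z)\preceq q(z)$ iff Adam wins from $(q,z)$.

Take all pairs $(p(x),q(y))$ such that $x\le y$ and Adam wins from $(q,y)$, together with all pairs $(p(x),\top(y))$. This relation is a simulation. Indeed, a $k$-step of $p(x)$ requires $k\le x\le y$. Either $q(y)$ can answer by moving to $\top$, or $k$ is a legal choice for Eve. In the second case, Adam's winning reply $(q',y-k)$ has $y-k\ge1$ and provides the answer.

If Eve wins, let the first system play her choices, subtracting exactly $k$ each time. The second system's answers are read as Adam's choices. Then $x$ equals the current number in the countdown game, and $y\le x$. Unless the second system is stuck earlier, Eve eventually picks $k=x$, and this step has no answer.

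No $\tau$ occurs, so the reduction also applies to weak simulation. ∎

### 5.2 An ExpTime upper complexity bound

**Theorem 15.** *Consider a gap-order game of input length $\ell$, with $n$ variables in total, magnitudes at most $K$ and priorities at most $d$. Its winner can be computed in time $(\ell K)^{\mathrm{poly}(n,d)}$. Consequently:*

1. *Solving gap-order games, and checking strong or weak simulation between two GCS processes, are ExpTime-complete.*
2. *With a fixed number of variables and numbers in unary, strong and weak simulation are decidable in polynomial time.*

*Proof.* Every shape over at most $2n$ variables has a representative with values in $[-K-2n,K+2n]$. So each rule gives rise to at most $(2K+4n+1)^{2n}$ rules in Lemma 9. The graph $\Gamma$ can therefore be built in time $(\ell K)^{O(n+1)}$, and it has only $\kappa\le2(n+2)^2$ counters.

Storing the ranks multiplies its size by at most $\kappa^\kappa$. Each of the $2\kappa$ Büchi automata of Lemma 10 has an equivalent deterministic parity automaton with $\kappa^{O(\kappa)}$ states and $O(\kappa)$ priorities [19]. Take the product of the graph with all these automata.

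The winner of an infinite play now depends only on which priorities occur infinitely often in each automaton and in the arena. Regard these as $h=O(\kappa^2+d)$ distinct colors. Replace each node by a short path that shows its colors one at a time. The result is a Muller game with $h$ colors.

The latest appearance record turns this into a parity game that is larger by a factor $h^{O(h)}$ and has $O(h)$ priorities [21]. A parity game of size $N$ with $O(h)$ priorities can be solved in time $N^{O(h)}$ [22]. This proves the time bound.

We have $n,d\le\ell$. Also $K\le2^\ell$ for binary input and $K\le\ell$ for unary input. The two consequences now follow from Lemma 6 and Proposition 14. ∎

## 6 Applications

For a GCS process $s$, let $[s]$ be the finite-state process obtained from the budget process of Lemma 9 by deleting the counters. It can be built in exponential time. It is the best finite-state abstraction of $s$, in the following sense.

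**Theorem 16.** *Let $s$ be a GCS process.*

1. *The processes $s$ and $[s]$ have the same finite traces.*
2. *We have $s\preceq[s]$, and $[s]\preceq f$ for every finite-state process $f$ with $s\preceq f$.*
3. *It is decidable in exponential time whether $s$ is simulation equivalent to some finite-state process.*

*Proof.* Write $u\preceq_j v$ if $v$ can answer $u$ for $j$ rounds of the simulation game. This relation is transitive and contains $\preceq$. Let $t$ be the budget process for $s$. Clearly $s\preceq t\preceq[s]$.

If $t$ always guesses the value $j$, then no rule is disabled during its first $j$ steps. So $[s]\preceq_j t\preceq s$ for all $j$, which gives (1).

If $s\preceq f$, it follows that $[s]\preceq_j f$ for all $j$. On finite systems the relations $\preceq_j$ stabilize at $\preceq$, which gives (2).

By (2), $s$ is simulation equivalent to a finite-state process iff $[s]\preceq s$. Here $[s]$ is a GCS process of exponential size without variables. So the bound of Theorem 15 remains singly exponential. ∎

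**Theorem 17.** *Strong and weak inclusion of finite traces between two given GCS processes are ExpSpace-complete.*

*Proof.* By Theorem 16, both problems reduce to language inclusion between nondeterministic finite automata of exponential size. In the weak case, $\tau$ is read as the empty word. Language inclusion is decidable in space polynomial in the automata, which gives the upper bound.

The lower bound is the standard argument of [17], and needs only bounded variables. Encode the computations of a deterministic exponential-space Turing machine on a given input as words over an alphabet $\Sigma$, with configurations of length $2^m$ and $m$ polynomial in the input. A word fails to encode an accepting computation if its initial configuration is wrong, if it contains no accepting state, or if some three consecutive letters are inconsistent with the letter $2^m$ positions after the middle one.

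A nondeterministic finite control of polynomial size can detect each of these faults with a binary counter of $O(m)$ bits. A GCS stores the bits in variables with values $0$ and $1$, using one rule for each position at which a carry can stop. Let it enable a fresh action $\#$ exactly when it has verified that the word read so far is faulty. Its traces include those of the finite process with trace set $\Sigma^*\cup\Sigma^*\#$ iff the machine does not accept. ∎

Mayr and Totzke [16] compute a formula that describes bisimilarity between a GCS and a finite system for all valuations at once. Our simulation algorithm instead treats one pair of initial states at a time. This restriction is necessary.

**Proposition 18.** *Given a GCS and control states $p,q$, it is undecidable whether $p(\nu)\preceq q(\nu)$ for all non-negative valuations $\nu$. Moreover, there is a GCS on which $\preceq$ is not Presburger definable.*

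*Proof.* Let $P(z_1,\dots,z_n)$ be a nonzero polynomial with coefficients in $\mathbb N$. Write it as a sum of monomials with coefficient 1, allowing repetitions. We build a GCS with one action, variables $x_1,\dots,x_n$ that never change, and auxiliary variables $y_1,y_2,\dots$.

Each monomial $z_{i_1}\cdots z_{i_h}$ has a control state. Its rules decrease the tuple $(y_1,\dots,y_h)$ lexicographically within the box $0\le y_j\le x_{i_j}$, with one rule for each position that can decrease first. A further rule enters the state of the next monomial, if there is one, at an arbitrary tuple of its box. The initial state $p_P$ enters the first monomial in the same way.

A path visits each tuple of each box at most once, and some path visits all of them. So for non-negative $\nu$, the longest path from $p_P(\nu)$ has length $P(z)$, where $z_i=\nu(x_i)+1$.

Over a single action, one process with bounded path length simulates another iff its longest path is at least as long. For two such polynomials $P$ and $Q$ we thus have
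$$p_P(\nu)\preceq p_Q(\nu)\iff P(z)\le Q(z).$$
For $P=z_1^2$ and $Q=z_2$, this relation is not Presburger definable.

Finally, given an integer polynomial $D$, choose $P$ and $Q$ with $Q-P=D^2-1$. Then $P\le Q$ holds on all positive integers iff $D$ has no root in the positive integers. This is undecidable [14]. ∎

## 7 Conclusion and Open Questions

For two given GCS processes, strong and weak simulation are ExpTime-complete, inclusion of finite traces is ExpSpace-complete, and bisimilarity is $\Sigma^1_1$-complete. Bisimulation can enforce exact equations between the numbers chosen by the two systems. In simulation, and in gap-order games in general, each unbounded choice can be made so large that only the order in time of these choices matters.

Several questions remain. We do not know the exact degree of undecidability of bisimilarity with one variable. We have not treated inclusion of infinite traces, which the finite abstraction $[s]$ does not preserve. It would also be useful to decide whether a given GCS simulates a given Petri net or pushdown process, since this would certify the GCS as a sound abstraction. Lemma 11 does not apply directly there, because its pigeonhole argument needs the graph $\Gamma$ to be finite.
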